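# VISCOSITY-TYPE APPROXIMATION AND LOGARITHMIC TRADE-OFF BOUNDS FOR LIPSCHITZ CONVEX VECTOR OPTIMIZATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a Lipschitz cone-convex mapping over a bounded closed convex subset of a Hilbert space. The image space is any normed space, ordered by any pointed closed convex cone. We give a viscosity-type algorithm, with exactly solved subproblems, that converges strongly to an efficient solution. At this solution a loss of size $t$ can buy a gain of at most $O\big(\sqrt{\ln\ln(1/t)}/\ln(1/t)\big)$, with constants independent of the cone and of the dimensions. This bound is optimal up to the iterated logarithm: for each small $t$ there is a problem with countably many convex criteria in which, at every feasible point, a loss $t$ buys a gain of order $1/\ln(1/t)$.

## 1. INTRODUCTION

This paper asks what remains of proper efficiency when the ordering cone is arbitrary, and answers the question by a viscosity-type method.

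Let $X$ be a real Hilbert space, $Y$ a real normed space and $C\subset Y$ a pointed closed convex cone. Write $v\preceq_C v'$ when $v'-v\in C$. For a nonempty bounded closed convex set $S\subset X$ and a Lipschitz $C$-convex mapping $F\colon S\to Y$, consider the problem

$$\min{}_C\{F(x)\mid x\in S\}.\tag{1.1}$$

A point $\bar x\in S$ is *efficient* if $y\in S$ and $F(y)\preceq_C F(\bar x)$ imply $F(y)=F(\bar x)$. After rescaling, we assume that $\operatorname{diam}S\le1$ and that $F$ is $1$-Lipschitz. Put

$$\varphi(x,y):=d\big(F(y)-F(x),-C\big).$$

We call $\varphi(x,y)$ the *loss* and $\varphi(y,x)$ the *gain* of the move from $x$ to $y$. If $Y=\ell_\infty$, $C=\ell_\infty^+$ and $F=(f_i)$, then $\varphi(x,y)=\sup_i(f_i(y)-f_i(x))_+$. The loss is then the largest deterioration of a criterion and the gain is the largest improvement. The *trade-off modulus* at $x$ is

$$\mu(x,t):=\sup\{\varphi(y,x)\mid y\in S,\ \varphi(x,y)\le t\}.\tag{1.2}$$

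For finitely many criteria, $\mu(\bar x,t)=O(t)$ is the proper efficiency of Geoffrion [10].

We recall the closest earlier work. Viscosity methods for scalar minimization were studied by Attouch [1], and Chen [7] used them to find weakly efficient solutions. Chuong and Yao [8] obtained efficient cluster points in finite dimensions without assuming that $C$ has interior points. Their proof rests on the following condition of Bonnel, Iusem and Svaiter [4]:

**(H)** There are $r>0$ and $\hbar\in Y^*$ with $\|\hbar\|=1$ such that $\langle c,\hbar\rangle\ge r\|c\|$ for all $c\in C$.

Under (H), every minimizer $\bar x$ of $\langle F(\cdot),\hbar\rangle$ satisfies $\mu(\bar x,t)\le(1+1/r)t$. But (H) says that $C$ has a bounded base, and it fails for the positive cone of $\ell_p$ when $1<p\le\infty$. For $\mathbb R^m_+$ with the maximum norm it forces $r\le1/m$.

A bounded base is also the standard hypothesis for the existence of the super efficient points of Borwein and Zhuang [5]. Weaker stability notions include higher-order proper efficiency [11] and the strict efficiency of Bednarczuk [3]; see also [6]. Daniilidis, De Bernardi and Miglierina [9] obtain strictly efficient points from a bounded base or from a point-of-continuity assumption. They also show that such points may fail to exist in $c_0$, and that the Arrow–Barankin–Blackwell density theorem fails in norm for $\ell_2^+$. To our knowledge, no trade-off bound independent of the cone and of the dimensions has been established for (1.1).

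We prove such a bound and determine its order up to an iterated logarithm. Let $\omega(t)$ be the supremum of $\inf_{x\in S}\mu(x,t)$ over all normalized problems (1.1). Theorems 3.1 and 4.2 give absolute constants $c_1,c_2>0$ such that, for all small $t$,

$$\frac{c_1}{\ln(1/t)}\ \le\ \omega(t)\ \le\ c_2\,\frac{\sqrt{\ln\ln(1/t)}}{\ln(1/t)}.\tag{1.3}$$

In each problem, one efficient solution satisfies the upper bound for all small $t$ at once. It is the strong limit of an algorithm which, like that of [8], combines viscosity subproblems on nested sets with averaging, but which uses no positive functional. On the other side, there are problems with uniformly smooth criteria in which no feasible point has a Hölder modulus. The lower bounds use $X=\ell_2$ and $Y=\ell_\infty$.

Section 2 collects the auxiliary facts. Section 3 presents the algorithm and proves the upper bound. Section 4 proves the lower bound and derives a consequence for problems with inexact data.

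## 2. PRELIMINARIES

Our *standing assumptions* are those of Section 1: $S$ is nonempty, closed and convex with $\operatorname{diam}S\le1$, and $F$ is $1$-Lipschitz and $C$-convex. The last property means that

$$F((1-\lambda)x+\lambda x')\preceq_C(1-\lambda)F(x)+\lambda F(x')\qquad(x,x'\in S,\ \lambda\in[0,1]).$$

For $x\in S$ and $s\ge0$, define the relaxed descent set

$$\Omega(x,s):=\{y\in S\mid\varphi(x,y)\le s\}.$$

The cone $C$ is *normal* with constant $\kappa$ if $0\preceq_Cv\preceq_Cv'$ implies $\|v\|\le\kappa\|v'\|$. A point $\bar x\in S$ is *strictly efficient* (see [3, 9]) if $\varphi(\bar x,y_n)\to0$ with $y_n\in S$ implies $F(y_n)\to F(\bar x)$.

**Lemma 2.1.** *For all $x,y,z\in S$ the following hold.*

(i) *$\varphi(x,y)\le\|x-y\|$, and $\varphi(x,y)=0$ if and only if $F(y)\preceq_CF(x)$.*

(ii) *$\varphi(x,z)\le\varphi(x,y)+\varphi(y,z)$.*

(iii) *$\varphi(x,\cdot)$ is convex and continuous. Hence $\Omega(x,s)$ is closed and convex, and it contains $x$.*

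(iv) *If $C$ is normal with constant $\kappa$, then $\|F(y)-F(x)\|\le(\kappa+1)(\varphi(x,y)+\varphi(y,x))$.*

*Proof.* The function $d(\cdot,-C)$ is sublinear, is bounded by the norm and vanishes exactly on $-C$. In particular it is nondecreasing for $\preceq_C$. This gives (i)–(iii).

For (iv), put $v=F(y)-F(x)$ and write $v=u_1-c_1$ and $-v=u_2-c_2$ with $c_1,c_2\in C$. Then $0\preceq_Cc_1\preceq_Cc_1+c_2=u_1+u_2$, so $\|v\|\le\|u_1\|+\kappa(\|u_1\|+\|u_2\|)$. Take the infimum over $c_1$ and $c_2$. ∎

The next fact is the classical mechanism behind Haugazeau's method; see [2].

**Lemma 2.2.** *Let $S\supset\Omega_0\supset\Omega_1\supset\cdots$ be nonempty closed convex sets, let $x_0\in S$, and let $z_n$ be the projection of $x_0$ onto $\Omega_n$. Then $\sum_n\|z_{n+1}-z_n\|^2\le1$, and $\{z_n\}$ converges strongly to a point of $\bigcap_n\Omega_n$.*

*Proof.* For $m\ge n$ we have $z_m\in\Omega_n$, and hence

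$$\|z_m-z_n\|^2\le\|z_m-x_0\|^2-\|z_n-x_0\|^2.$$

The numbers $\|z_n-x_0\|^2$ are nondecreasing and at most $1$. Both assertions follow. ∎

For $\gamma>0$, let $h_\gamma$ be the Moreau envelope of the maximum function on $\mathbb R^{N+1}$:

$$h_\gamma(v):=\min_{w}\Big\{\max_jw_j+\frac{\|v-w\|^2}{2\gamma}\Big\}=\min_{s\in\mathbb R}\Big\{s+\frac1{2\gamma}\sum_j(v_j-s)_+^2\Big\}.\tag{2.1}$$

By standard properties of envelopes [2], $h_\gamma$ is convex and $1$-Lipschitz, its gradient is $(1/\gamma)$-Lipschitz, and

$$\max_jv_j-\gamma/2\le h_\gamma(v)\le\max_jv_j.\tag{2.2}$$

**Lemma 2.3.** *Let $\delta\ge0$. If $v'_i\le\max\{v_i+\delta,\ \max_jv_j-\gamma\}$ for every $i$, then $h_\gamma(v')\le h_\gamma(v)+\delta$.*

*Proof.* The minimizing $s$ for $v$ in (2.1) satisfies $\sum_j(v_j-s)_+=\gamma$, so $s\ge\max_jv_j-\gamma$. Therefore $(v'_i-s-\delta)_+\le(v_i-s)_+$ for every $i$. Use $s+\delta$ in (2.1) for $v'$. ∎

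## 3. VISCOSITY-TYPE APPROXIMATION ALGORITHM

For $\varepsilon\in(0,2]$, put

$$\ell(\varepsilon):=\ln\frac{2e}{\varepsilon},\qquad\beta(\varepsilon):=\frac{\varepsilon\sqrt{\ell(\varepsilon)}}8,\qquad\psi(\varepsilon):=\frac{\sqrt{\ell(\varepsilon)}}{\varepsilon}.$$

Then $\ell\ge1$, the function $\psi$ is decreasing and $\beta$ is increasing. Consequently $\beta(\varepsilon)\le1/4$ and $\psi(\varepsilon)\le2/\varepsilon^2$.

The algorithm takes a tolerance $\tau\in(0,1/2]$. It maintains a center $x_n$, an admissible loss $s_n$ and a bound $\varepsilon_n$ on the gain that is still available.

**Initialization:** Choose $x_0\in S$. Put $s_0=\tau$, $\varepsilon_0=2$ and $G(x)=\|x-x_0\|^2$.

**Viscosity step:** Put $\beta_n=\beta(\varepsilon_n)$ and $\Omega_n=\Omega(x_n,s_n)$, and compute

$$z_n=\operatorname{argmin}\{G(x)\mid x\in\Omega_n\}.\tag{3.1}$$

**Correction step:** If there is a point $y$ such that

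$$y\in\Omega(x_n,2\beta_ns_n)\quad\text{and}\quad\varphi(y,z_n)>\varepsilon_n/2,\tag{3.2}$$

take any such $y$ and put

$$x_{n+1}=y,\qquad s_{n+1}=(1-2\beta_n)s_n,\qquad\varepsilon_{n+1}=\varepsilon_n.$$

**Averaging step:** If there is no such point, put

$$x_{n+1}=(1-\beta_n)x_n+\beta_nz_n,\qquad s_{n+1}=\beta_ns_n,\qquad\varepsilon_{n+1}=(1-\beta_n/2)\varepsilon_n.$$

When $z_n\ne x_0$, the Lagrange multiplier rule shows that $z_n$ minimizes $\varphi(x_n,\cdot)+\alpha_nG$ over $S$ for some $\alpha_n>0$. Thus (3.1) is a viscosity subproblem in constrained form. As in [4, 8], the scheme is conceptual: (3.1) and the test (3.2) are assumed to be solved exactly. For $\mathbb R^m_+$ with the maximum norm, the test consists of minimizing each criterion over one convex set.

**Theorem 3.1.** *Under the standing assumptions, let $x_0\in S$ and $\tau\in(0,1/2]$. Then:*

(i) *The algorithm is well defined, and $\{z_n\}$ converges strongly to an efficient solution $\bar x$ of (1.1) with $\varphi(x_0,\bar x)\le\tau$.*

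(ii) *For all $n\ge1$, $\max\{\varphi(z_n,\bar x),\varphi(\bar x,z_n)\}\le7/\sqrt n$.*

(iii) *For all $0<t\le e^{-4}\tau$,*

$$\mu(\bar x,t)\le56\,\frac{\sqrt{\ln\ln(\tau/t)}}{\ln(\tau/t)}.\tag{3.3}$$

*Proof.* The proof has four steps.

**Step 1:** *Invariants of the method.* Since $s_n>0$, Lemma 2.1 shows that $z_n$ exists and is unique. We prove by induction that $\Omega_{n+1}\subset\Omega_n$ and that

$$s_n\le\varepsilon_n/4,\qquad\varphi(y,x_n)+s_n\le\varepsilon_n\quad\text{for all }y\in\Omega_n.\tag{3.4}$$

For $n=0$, (3.4) holds because $\varphi\le1$ and $\tau\le1/2$. The first inequality is preserved because $s_n/\varepsilon_n$ decreases in both kinds of step.

In a correction step, $\varphi(x_n,x_{n+1})+s_{n+1}\le s_n$. The triangle inequality gives $\Omega_{n+1}\subset\Omega_n$ and, for $y\in\Omega_{n+1}$,

$$\varphi(y,x_{n+1})+s_{n+1}\le\varphi(y,x_n)+s_n\le\varepsilon_n=\varepsilon_{n+1}.$$

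In an averaging step, convexity gives $\varphi(x_n,x_{n+1})\le\beta_n\varphi(x_n,z_n)\le\beta_ns_n$. Hence

$$\Omega_{n+1}\subset\Omega(x_n,2\beta_ns_n)\subset\Omega(x_n,s_n/2)\subset\Omega_n.\tag{3.5}$$

No point satisfies (3.2), so every $y\in\Omega_{n+1}$ has $\varphi(y,z_n)\le\varepsilon_n/2$. By convexity again,

$$\varphi(y,x_{n+1})+s_{n+1}\le(1-\beta_n)(\varepsilon_n-s_n)+\beta_n\varepsilon_n/2+\beta_ns_n\le\varepsilon_{n+1}.$$

This completes the induction. From (3.4) and the triangle inequality we also get

$$\varphi(y,y')\le\varepsilon_n\quad\text{for all }y,y'\in\Omega_n.\tag{3.6}$$

**Step 2:** *Convergence and its rate.* By Lemma 2.2, $z_n\to\bar x\in\bigcap_n\Omega_n$. In particular $\varphi(x_0,\bar x)\le\tau$.

If step $i$ is a correction, then

$$\varepsilon_i/2<\varphi(x_{i+1},z_i)\le\varphi(x_{i+1},z_{i+1})+\|z_{i+1}-z_i\|\le\varepsilon_i/4+\|z_{i+1}-z_i\|,$$

and therefore

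$$\varepsilon_i^2\le16\|z_{i+1}-z_i\|^2.\tag{3.7}$$

If step $i$ is an averaging step, then $\psi(\varepsilon_{i+1})\ge\psi(\varepsilon_i)/(1-\beta_i/2)$, and therefore

$$\psi(\varepsilon_{i+1})-\psi(\varepsilon_i)\ge\beta_i\psi(\varepsilon_i)/2=\ell(\varepsilon_i)/16\ge1/16.\tag{3.8}$$

By (3.7) and Lemma 2.2, at most $16/\varepsilon_n^2$ of the steps $0,\dots,n-1$ are corrections. By (3.8), at most $16\psi(\varepsilon_n)\le32/\varepsilon_n^2$ of them are averaging steps. Thus $n\le48/\varepsilon_n^2$, and (ii) follows from (3.6). It also follows that $s_n\to0$ and that there are infinitely many averaging steps.

**Step 3:** *A lower bound on the admissible loss.* We show that

$$\ln(\tau/s_n)\le40\,\psi(\varepsilon_n).\tag{3.9}$$

For a correction step $i<n$, use (3.7) and the inequality $-\ln(1-u)\le2u$ on $[0,1/2]$ to obtain

$$\ln\frac{s_i}{s_{i+1}}\le4\beta_i=\frac{\varepsilon_i^2\psi(\varepsilon_i)}2\le8\,\psi(\varepsilon_n)\|z_{i+1}-z_i\|^2.$$

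By Lemma 2.2, these terms add up to at most $8\psi(\varepsilon_n)$. For an averaging step $i<n$, (3.8) gives

$$\ln\frac{s_i}{s_{i+1}}=\ln\frac1{\beta_i}\le\ln\frac8{\varepsilon_i}\le2\ell(\varepsilon_i)\le32\big(\psi(\varepsilon_{i+1})-\psi(\varepsilon_i)\big).$$

These terms add up to at most $32\psi(\varepsilon_n)$. This proves (3.9).

**Step 4:** *The trade-off bound and efficiency of the limit.* Let $T:=\ln(\tau/t)\ge4$, and let $m$ be the first averaging step with $s_m<2t$. We claim that

$$\mu(\bar x,t)\le\tfrac87\,\varepsilon_m.\tag{3.10}$$

If no averaging step precedes $m$, then $\varepsilon_m=2$ and the claim is trivial. Otherwise, let $n$ be the last averaging step before $m$. Then $s_n\ge2t$ and $\varepsilon_m=\varepsilon_{n+1}\ge\frac78\varepsilon_n$. By (3.5), $\varphi(x_n,\bar x)\le s_n/2$, so $\Omega(\bar x,t)\subset\Omega_n$. Now (3.6) gives $\mu(\bar x,t)\le\varepsilon_n$, which proves (3.10).

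By (3.9), $T-\ln2\le40\psi(\varepsilon_m)$. Since $T\ge4$, this yields $\varepsilon_m\le49\sqrt{\ell(\varepsilon_m)}/T$. If $\varepsilon_m\ge2e/T$, then $\ell(\varepsilon_m)\le\ln T$, and hence

$$\varepsilon_m\le49\sqrt{\ln T}/T.$$

The same inequality is obvious if $\varepsilon_m<2e/T$. Together with (3.10), it proves (3.3).

Finally, suppose that $F(y)\preceq_CF(\bar x)$. Then $\varphi(\bar x,y)=0$, and letting $t\to0$ in (3.3) gives $\varphi(y,\bar x)=0$. Since $C$ is pointed, $F(y)=F(\bar x)$. Thus $\bar x$ is efficient. ∎

**Corollary 3.2.** *If, in addition, $C$ is normal with constant $\kappa$, then $\bar x$ is strictly efficient and $\|F(z_n)-F(\bar x)\|\le14(\kappa+1)/\sqrt n$. In particular, every nonempty bounded closed convex subset of a Hilbert space has a strictly efficient point for every closed normal convex cone in that space.*

*Proof.* Combine Theorem 3.1 with Lemma 2.1(iv). For the last assertion, rescale the set and let $F$ be the identity. ∎

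The last assertion fails without normality [9, Proposition 3.3]. It also fails in $c_0$ [9, Proposition 3.6].

## 4. NEAR OPTIMALITY OF THE LOGARITHMIC BOUND

We construct a convex set in which every point admits a move with a substantial gain and an exponentially small loss. Convex combinations of improvable points must again be improvable. We achieve this by adjoining a new vertex for each rational combination of earlier vertices.

Fix a sequence $p^1,p^2,\dots$ of finitely supported vectors $p^a=(p^a_c)_{c\ge1}$ with nonnegative rational entries and $\sum_cp^a_c\le1$. We require that every such vector occurs in the sequence and that $p^a_c=0$ for $c\ge a$. To obtain the sequence, enumerate these vectors and insert zero vectors where necessary.

Let $H=L^2(0,\infty)$, and let $e_a$ be the indicator function of $(a-1,a]$. For $q\in(0,1)$ and $a=1,2,\dots$, define recursively

$$v_q(a):=\sum_{c<a}p^a_c\,u_q(c),\qquad u_q(a):=q\,v_q(a)+\sqrt{1-q^2\|v_q(a)\|^2}\;e_a.\tag{4.1}$$

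Each $u_q(a)$ is a nonnegative unit vector supported in $(0,a]$, and $v_q(a)$ is supported in $(0,a-1]$. For $\xi\ge0$, put

$$k_q^\xi(a,b):=\int_0^\xi u_q(a)\,u_q(b).$$

A recursion of the form (4.1) is used to factor the relationship matrix of a pedigree [12]. Our use of one component for each dyadic scale was suggested by the logarithmic norm of triangular truncation [13].

**Lemma 4.1.** *For all $a,b\ge1$, $\xi\ge0$ and $0<q'\le q<1$:*

(i) $k^\xi_{q'}(a,b)\le k_q^\xi(a,b)$;

(ii) $1-k^\xi_{q^2}(a,b)\le2\big(1-k_q^\xi(a,b)\big)$;

(iii) $\int_\xi^\infty u_q(a)\,u_q(b)\le\int_\xi^\infty u_q(a)^2$.

*Proof.* Both sides of each inequality are affine in $\xi$ between consecutive integers. We may therefore assume that $\xi=n$ is an integer.

If $a=b\le n$, then $k_q^n(a,b)=1$. In every other case with $a\ge b$, (4.1) gives

$$k_q^n(a,b)=q\sum_{c<a}p^a_c\,k_q^n(c,b).$$

Induction on $a+b$, using symmetry, proves (i). With the Cauchy–Schwarz inequality, the same induction gives $k^n_q(a,b)^2\le k^n_{q^2}(a,b)$. Since $1-k^2\le2(1-k)$, this proves (ii).

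For (iii), put $R(a,b)=\int_n^\infty u_q(a)u_q(b)$ and $\sigma(a)=R(a,a)$. We first show that

$$\sum_cp^a_c\,\sigma(c)\le\sigma(a).\tag{4.2}$$

If $a\le n$, both sides vanish. If $a>n$, the Cauchy–Schwarz inequality gives

$$1-\sigma(a)=q^2\int_0^nv_q(a)^2\le\sum_cp^a_c(1-\sigma(c))\le1-\sum_cp^a_c\,\sigma(c).$$

We now prove $R(a,b)\le\min\{\sigma(a),\sigma(b)\}$ by induction on $a+b$. This is trivial for $a=b$. For $a>b$, (4.1) and (4.2) give

$$R(a,b)=q\sum_cp^a_cR(c,b)\le\sum_cp^a_c\min\{\sigma(c),\sigma(b)\}\le\min\{\sigma(a),\sigma(b)\}.$$

The case $a<b$ is symmetric. ∎

**Theorem 4.2.** *Let $X=\ell_2$, $Y=\ell_\infty$ and $C=\ell_\infty^+$. There exist problems (1.1) satisfying the standing assumptions with the following properties.*

(i) *For each integer $N\ge1$, there is a problem whose criteria have $21N^2$-Lipschitz gradients and for which*

$$\mu(x,2^{-N})\ge\frac1{8N}\quad\text{for all }x\in S.$$

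(ii) *There is a single problem for which, with $T=\log_2(1/t)$,*

$$\mu(x,t)\ge\frac1{32\,T\log_2(2T)}\quad\text{for all }x\in S\text{ and }0<t\le1/4.$$

(iii) *There is a single problem whose criteria have $1$-Lipschitz gradients and for which $\mu(x,t)\ge cT^{-4}$ for all $x\in S$ and $0<t\le1/4$. Here $c>0$ is an absolute constant.*

*Proof.* Steps 1–4 prove (i), and Step 5 proves (ii) and (iii). All Hilbert spaces below are separable and infinite dimensional, so they may be identified with $\ell_2$.

**Step 1:** *The feasible set and the criteria.* Put

$$\gamma=\frac1{6N},\qquad q_j=2^{-2^{j-N}}\quad(j=1,\dots,N),\qquad\delta=1-q_1.$$

Then $q_{j+1}=q_j^2$, $q_N=1/2$ and $\delta\le2^{1-N}$. Write $u_j,v_j$ for $u_{q_j},v_{q_j}$. In $H^N$, define

$$U_a=(u_1(a),\dots,u_N(a)),\qquad V_a=(v_1(a),\dots,v_N(a))=\sum_cp^a_cU_c.$$

Let $S_0$ be the closed convex hull of $0$ and all the $U_a$. The points $V_a$ are dense in $S_0$. The components of any point of $S_0$ are nonnegative and have norm at most $1$, so $\operatorname{diam}S_0\le\sqrt{2N}$.

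We define one criterion for each integer $\theta\ge1$. Fix $\theta$ and put

$$\sigma_j(\xi)=\int_\xi^\infty u_j(\theta)^2,\qquad\xi_j=\max\{\xi\mid\sigma_j(\xi)\ge\gamma\}.$$

Then $\sigma_j(\xi_j)=\gamma$. Lemma 4.1(i) and (ii) give $\sigma_{j-1}\le\sigma_j\le2\sigma_{j-1}$, and (4.1) gives $\sigma_N(\theta-1)\ge3/4$. Hence

$$\xi_1\le\dots\le\xi_N,\qquad\xi_N\ge\theta-1,\qquad\sigma_j(\xi_{j-1})\le2\gamma\quad(j\ge2).\tag{4.3}$$

For $x=(x_1,\dots,x_N)\in H^N$, let $A_1(x)=1$ and

$$A_j(x)=\int_0^{\xi_{j-1}}u_j(\theta)\,x_j\quad(j\ge2),\qquad B_j(x)=\frac1\gamma\int_{\xi_j}^\infty u_j(\theta)\,x_j\quad(j\ge1).$$

Define

$$g_0=0,\qquad g_j=A_j-B_j-3\gamma(j-1)\quad(1\le j\le N),$$

$$g=\max_{0\le j\le N}g_j,\qquad f_\theta=h_\gamma(g_0,\dots,g_N).$$

The linear parts of the affine functions $g_j$ act on different components of $x$, and each has squared norm at most $1+1/\gamma=6N+1$. Thus $f_\theta$ is convex and $\sqrt{6N+1}$-Lipschitz, and its gradient is $6N(6N+1)$-Lipschitz. Also $|f_\theta(0)|\le1$.

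**Step 2:** *The move from $V_\theta$ to $U_\theta$ improves $f_\theta$.* Suppose that $a-1\le\xi_N$, and let $j$ be the least index with $\xi_j\ge a-1$. We claim that

$$g(V_a)\ge\langle u_j(\theta),u_j(a)\rangle-3\gamma j+\gamma.\tag{4.4}$$

Since $v_j(a)$ is supported in $(0,a-1]$, we have $B_j(V_a)=0$. It therefore suffices to show that $A_j(V_a)\ge\langle u_j(\theta),u_j(a)\rangle-2\gamma$. This is clear for $j=1$. For $j\ge2$ we have $\xi_{j-1}<a-1$, so $u_j(a)=q_jv_j(a)$ on $(0,\xi_{j-1}]$. By Lemma 4.1(iii) and (4.3),

$$A_j(V_a)\ge A_j(U_a)=\langle u_j(\theta),u_j(a)\rangle-\int_{\xi_{j-1}}^\infty u_j(\theta)u_j(a)\ge\langle u_j(\theta),u_j(a)\rangle-2\gamma.$$

This proves (4.4).

By (4.3), we may take $a=\theta$ in (4.4), which gives $g(V_\theta)\ge\frac12+\gamma$. On the other hand, $A_j(U_\theta)\le1=B_j(U_\theta)$ for every $j$, so $g(U_\theta)=0$. By (2.2),

$$f_\theta(V_\theta)-f_\theta(U_\theta)\ge1/2.\tag{4.5}$$

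**Step 3:** *Every move from $V_a$ to $U_a$ has a small loss.* We show that, for every $a\ge1$ and $0\le i\le N$,

$$g_i(U_a)\le\max\{g_i(V_a)+\delta,\ g(V_a)-\gamma\}.\tag{4.6}$$

This is trivial for $i=0$. For $i\ge1$, note that $B_i(U_a)\ge q_iB_i(V_a)$ by (4.1). There are three cases.

*Case $i=1$.* Lemma 4.1(iii) gives $B_1(U_c)\le1$ for all $c$, so $B_1(V_a)\le1$. Hence $B_1(U_a)\ge B_1(V_a)-\delta$, and $g_1(U_a)\le g_1(V_a)+\delta$.

*Case $i\ge2$ and $\xi_{i-1}<a-1$.* Here $A_i(U_a)=q_iA_i(V_a)$, so

$$(A_i-B_i)(U_a)\le q_i(A_i-B_i)(V_a)\le\max\{(A_i-B_i)(V_a),0\}.$$

Therefore $g_i(U_a)\le\max\{g_i(V_a),-3\gamma\}$. This implies (4.6), since $g\ge0$.

*Case $i\ge2$ and $\xi_{i-1}\ge a-1$.* The index $j$ in (4.4) exists and satisfies $j\le i-1$. By nonnegativity, Lemma 4.1(i) and (4.4),

$$g_i(U_a)\le\langle u_i(\theta),u_i(a)\rangle-3\gamma(i-1)\le\langle u_j(\theta),u_j(a)\rangle-3\gamma j\le g(V_a)-\gamma.$$

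This proves (4.6). Lemma 2.3 now yields

$$f_\theta(U_a)\le f_\theta(V_a)+\delta\quad\text{for all }a,\theta\ge1.\tag{4.7}$$

**Step 4:** *Normalization.* Put

$$S=\frac{S_0}{\sqrt{2N}},\qquad F(x)=\frac1{4N}\Big(f_\theta\big(\sqrt{2N}\,x\big)\Big)_{\theta\ge1}\in\ell_\infty.$$

Then $0\in S$, $\operatorname{diam}S\le1$ and $\|F(0)\|\le1$. The mapping $F$ is $C$-convex, and it is $1$-Lipschitz because $2N(6N+1)\le16N^2$. The gradients of its components have Lipschitz constant at most $3N(6N+1)\le21N^2$.

Let $x\in S$ and $0<\rho\le2^{-N-1}$. Choose $a$ with $\|x-V_a/\sqrt{2N}\|\le\rho$, and put $y=U_a/\sqrt{2N}$. By (4.7), and by (4.5) with $\theta=a$,

$$\varphi(x,y)\le\rho+\frac\delta{4N}\le2^{-N},\qquad\varphi(y,x)\ge\frac1{8N}-\rho.$$

Letting $\rho\to0$ proves (i).

**Step 5:** *One problem for all scales.* For $k\ge1$, let $(S_k,F_k)$ be the problem just constructed with $N=2^k$. Put $c_k=1/(2k)$ and let $d_k\in(0,1]$. In the Hilbert sum of the underlying spaces, define

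$$S=\prod_{k\ge1}c_kS_k,\qquad F(x)=\big(d_kc_kF_k(x_k/c_k)\big)_{k\ge1}.$$

Since $\sum_kc_k^2<1$, the standing assumptions hold.

Given $t\le1/4$, choose $k\ge1$ with $T\le2^k<2T$. Changing only the $k$th block of $x$ and applying (i), we obtain

$$\mu(x,t)\ge\frac{d_kc_k}{8\cdot2^k}=\frac{d_k}{16\,k\,2^k}.$$

The choice $d_k=1$ gives (ii). For $d_k=c_k/(21\cdot4^k)$, all criteria have $1$-Lipschitz gradients, and the right-hand side equals $1/(672\,k^28^k)\ge cT^{-4}$. This gives (iii). ∎

Theorem 3.1 with $\tau=1/2$ and Theorem 4.2(i) with $N=\lceil\log_2(1/t)\rceil$ prove (1.3).

These bounds also measure how accurate the data must be to guarantee approximate efficiency. Call $x\in S$ *$\varepsilon$-efficient* for a mapping $\widetilde F\colon S\to Y$ if every $y\in S$ with $\widetilde F(y)\preceq_C\widetilde F(x)$ satisfies $d(\widetilde F(x)-\widetilde F(y),-C)\le\varepsilon$.

**Corollary 4.3.** (i) *The limit $\bar x$ in Theorem 3.1 is $(\mu(\bar x,2\eta)+2\eta)$-efficient for every mapping $\widetilde F$ with $\sup_S\|\widetilde F-F\|\le\eta$.*

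(ii) *In the problem of Theorem 4.2(i), for each $x\in S$ there is a continuous affine function $b$ with $\sup_S|b|\le9N2^{-N}$ such that $x$ is not $\varepsilon$-efficient for $F+b\,(1,1,\dots)$ for any $\varepsilon<1/(9N)$.*

*Proof.* Replacing $F$ by $\widetilde F$ changes losses and gains by at most $2\eta$. This gives (i).

For (ii), choose $y\in S$ with $\varphi(x,y)\le2^{-N}$ and $\varphi(y,x)\ge1/(9N)$. Then $\|x-y\|\ge1/(9N)$. The function

$$b(z)=2^{-N}\,\frac{\langle z-x,x-y\rangle}{\|x-y\|^2}$$

satisfies the stated bound, with $b(x)=0$ and $b(y)=-2^{-N}$. In the perturbed problem, $y$ dominates $x$ with a gain of at least $1/(9N)$. ∎

Thus, in the worst case over normalized problems (1.1), the data accuracy needed to guarantee an $\varepsilon$-efficient solution is $\exp(-\varepsilon^{-1+o(1)})$ as $\varepsilon\to0$. Weak efficiency in $\ell_\infty$ needs only accuracy $\varepsilon/2$: after a perturbation of that size, no move from a weakly efficient point improves all criteria by a common amount greater than $\varepsilon$.

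**Remark 4.4.** We have not closed the gap of $\sqrt{\ln\ln(1/t)}$ in (1.3). The examples in Theorem 4.2 have infinitely many variables and infinitely many nonlinear criteria. We do not claim the lower bound for finite-dimensional problems or for problems in which $Y$ is a Hilbert space.
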